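\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\I}[1]{\mathbb I\{#1\}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Compressed Mahalanobis Metrics Need a Minkowski Exponent as Large as the Stable Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mahalanobis metric is a linear map followed by the Euclidean norm. When data are available only through a random projection, it is customary to learn a metric of the same form in the compressed space. We ask whether the Euclidean norm is the right one to use there. We allow a linear map to $m$ coordinates followed by the $\ell_p$ norm, and determine how well such metrics on $k\le m$ Gaussian measurements reproduce all Mahalanobis metrics on a support of stable dimension $s$. Up to absolute constants, the worst-case additive distortion is $\min\{1,\sqrt{s/\Delta}\}$, where $\Delta=\min\{k,p,\ln m\}+\ln k$. No linear compression does better, even one designed for the support. Thus any fixed exponent needs exponentially many measurements in $s$, while $O(s)$ measurements suffice once $p$ and $\ln m$ are of order $s$. We show that the same threshold governs the excess empirical error of compressive metric learning. We also find the sharp distortion for the $\ell_1$ ball, which extends the Kashin--Garnaev--Gluskin theorem to finite exponents.
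\end{abstract}

\section{Introduction}
Nearest neighbour classifiers and many clustering methods are only as good as the distance they are given. Mahalanobis metric learning fits this distance to labelled data, by searching for a matrix $M_0$ such that $\|M_0(x-x')\|$ is small within classes and large across them \cite{xing,lmnn}. Its statistical and computational costs both grow with the number of features \cite{verma}.

Random projection is a natural remedy, and in compressed sensing it is part of how the data are acquired. The learner sees $Rx$ in place of $x$, where $R$ has only $k$ rows. Palias and Kab\'an \cite{pk} studied learning a metric $\|MR(x-x')\|$ from such data. They bounded its generalisation error and its excess empirical error in terms of the \emph{stable dimension} $s$ of the data support, with no dependence on the ambient dimension.

This model assumes that a Mahalanobis metric should be replaced, after compression, by another Mahalanobis metric. The assumption is not innocent. The projection is applied before the metric is known, so a single $R$ has to serve every $M_0$. About $s$ measurements determine each data point approximately, and hence they determine all of its Mahalanobis distances approximately. It does not follow that a quadratic form can read these distances off. We therefore ask: \emph{which norm should follow the learnt linear map, if a number of measurements proportional to the stable dimension is to be enough?}

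\subsection{Our contributions}
We answer this question for the Minkowski metrics $\|MR(x-x')\|_p$, where $M$ has $m\ge k$ rows and $1\le p\le\infty$. The model of \cite{pk} is the case $m=k$, $p=2$. Put
\begin{equation}\label{eq:Delta}
Q:=\min\{k,p,\ln m\},\qquad \Delta:=Q+\ln k .
\end{equation}
We prove the following:
\begin{itemize}
\item After one Gaussian projection, every Mahalanobis metric is reproduced on the whole support with additive distortion $O(\sqrt{s/\Delta})$ (Theorem \ref{th:upper}).
\item This is optimal in all four parameters, among all linear compressions (Theorem \ref{th:lower}).
\item The excess error obeys the same upper bound. When $\Delta$ is too small, there are training sets that a Mahalanobis metric fits perfectly, and on which every compressed metric has constant error (Theorem \ref{th:excess}).
\item For the $\ell_1$ ball in $\R^d$, with $p\ge3$ and $d/k$ and $m$ large, the optimal distortion has order $\min\{1,\sqrt{\ln(d/k)/\min\{k,p\}}\}$ (Theorem \ref{th:sparse}).
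\end{itemize}
In the worst case there are therefore just two ways to reach a small distortion $\varepsilon$. Either $k$ is exponential in $s/\varepsilon^2$, or each of $k$, $p$ and $\ln m$ is at least of order $s/\varepsilon^2$. We also give a generalisation bound for the enlarged hypothesis class that is free of $d$, $m$ and $p$ (Theorem \ref{th:gen}).

\subsection{Related work}
The closest work is \cite{pk}. For a $\rho$-Lipschitz loss, it bounds the excess empirical error by $\rho(1+\sqrt{s/k}+\sqrt{2\ln(1/\epsilon)/k})^2$ with probability $1-\epsilon$. That bound compares every compressed metric with every ambient one, and it never falls below $\rho$. We study the best compressed metric, for which the excess can vanish. General compressive learning guarantees are given in \cite{kr}. A Mahalanobis metric that is known in advance can be preserved by projecting after it has been applied \cite{bkp}, and the dual random projection method of \cite{qian} returns to the uncompressed vectors to build its metric. Neither option is available here. Recently, Sao \cite{sao} quantified what any decoder can recover from projections of Gaussian data.

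Our problem is also related to the theory of widths. By Milman's $M^*$ bound, a nonlinear decoder that knows the support recovers each point to within $O(\sqrt{s/k})$ times the diameter \cite[Chapters 9--10]{vershynin}. For the $\ell_1$ ball, the optimal recovery error is due to Kashin, Garnaev and Gluskin \cite{kashin,gg}. By duality, these results essentially settle the endpoint $p=\infty$ with unlimited $m$. Schechtman \cite{schechtman} extended Gordon's theorem \cite{gordon} to embeddings of Euclidean sets into normed spaces. We use his inequality, and the new task is to make the embedding factor through a prescribed $R$.

For fixed $p>2$, an $\ell_p$ metric on $\R^k$ can store about $k^{p/2}$ bits at constant precision \cite{lww}. Counting alone would thus suggest the product $p\ln k$ in \eqref{eq:Delta}. Our lower bounds show that only the sum is attainable. They draw on the phenomenon of Kadec and Pe{\l}czy\'nski \cite{kp}, that spiky functions in $L_p$ do not add up in a Euclidean way. We are not aware of earlier work on how the exponent trades off against the projection dimension in this problem.

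\section{Theoretical results}\label{sec:theory}
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $B_p^d$ for the unit ball of $\|\cdot\|_p$ in $\R^d$, and $\|M\|_{2\to p}:=\max_{\|y\|\le1}\|My\|_p$. The largest singular value is $\sigma_{\max}$, the indicator function is $\I{\cdot}$, and $[N]:=\{1,\dots,N\}$. A set $K$ is symmetric if $K=-K$. The letter $g$ denotes a standard Gaussian vector. A \emph{Gaussian projection} is a matrix in $\R^{k\times d}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries. Positive absolute constants are denoted by $c,C$ and may change between occurrences. Throughout, $m\ge k\ge2$, $p\in[1,\infty]$, and $Q,\Delta$ are as in \eqref{eq:Delta}.

Let $\X\subset\R^d$ be the data support, with $0<\diam(\X)<\infty$. The ambient hypothesis class of \cite{pk} is
\begin{equation}
\mathcal M:=\{M_0\in\R^{d\times d}:\sigma_{\max}(M_0)=1/\diam(\X)\}.
\end{equation}
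Where we need a normalised class in the compressed space, we use
\begin{equation}
\mathcal M_{m,p}:=\{M\in\R^{m\times k}:\|M\|_{2\to p}\le1/\diam(\X)\}.
\end{equation}
None of our lower bounds requires this normalisation.

\begin{definition}[Gaussian width and stable dimension \cite{vershynin}]
The Gaussian width of a bounded set $K$ is $\omega(K):=\E\sup_{z\in K}g^\top z$. The stable dimension of $\X$ is
\begin{equation}
s(\X):=\frac{\E\sup_{x,x'\in\X}(g^\top(x-x'))^2}{\diam(\X)^2}.
\end{equation}
\end{definition}
Note that $s(\X)\ge1$ and $\omega(\X-\X)\le\diam(\X)\sqrt{s(\X)}$. Our main object is the following quantity.

\begin{definition}[Distortion]
For $R\in\R^{k\times d}$, let
\begin{equation}
\delta_{m,p}(\X,R):=\sup_{M_0\in\mathcal M}\ \inf_{M\in\R^{m\times k}}\ \sup_{z\in\X-\X}\big|\,\|MRz\|_p-\|M_0z\|\,\big| .
\end{equation}
\end{definition}
Taking $M=0$ shows that the distortion is at most $1$. Both definitions are invariant under rescaling $\X$, so in the proofs we take $\diam(\X)=1$. We begin by collecting the known results that we use.

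\begin{lemma}[Standard facts \cite{vershynin,ledoux}]\label{lem:std}
Let $K\subset\R^d$ be bounded and symmetric.
\begin{enumerate}
\item[(a)] We have $\omega(AK)\le\sigma_{\max}(A)\omega(K)$. For $\eta>0$, the set $K$ can be covered by at most $\exp(C\omega(K)^2/\eta^2)$ Euclidean balls of radius $\eta$ (Sudakov).
\item[(b)] If $F$ is $b$-Lipschitz, then $F(g)$ has variance at most $b^2$, and $\Pr\{F(g)>\E F(g)+b\tau\}\le e^{-\tau^2/2}$ for $\tau\ge0$. If $H$ is closed and $\Pr\{g\in H\}\ge1/2$, then the distance from $g$ to $H$ is stochastically dominated by $|g_1|$ (Gaussian isoperimetry).
\item[(c)] Let $G\in\R^{m\times d}$ have i.i.d.\ $\mathcal N(0,1)$ entries. Put $\mu:=\E\|g\|_p$ for $g\in\R^m$, and $b:=\max\{1,m^{1/p-1/2}\}$. Then (\cite{schechtman}, \cite[Theorem 11.1.5]{vershynin})
\begin{equation}
\E\sup_{z\in K}\big|\,\|Gz\|_p-\mu\|z\|\,\big|\le Cb\,\omega(K).
\end{equation}
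\item[(d)] Fix $N\ge k$ vectors $z_i$ and a subspace $E$ of dimension at most $k$. As $w$ ranges over $E$, there are at most $(eN/k)^{2k}$ distinct sets $\{i:|w^\top z_i|\ge1\}$. (Each is a union of two sets from a class of VC dimension at most $k$, so the Sauer--Shelah lemma applies.)
\end{enumerate}
\end{lemma}

We record two consequences. First, the quantities in (c) satisfy
\begin{equation}\label{eq:mu}
b\le m^{1/p},\qquad \mu\ge c\,m^{1/p}\sqrt{\min\{p,\ln m\}},\qquad \mu\ge c\,b\sqrt{\ln m}.
\end{equation}
For the middle inequality, form $\lfloor m/j\rfloor$ disjoint blocks of $j:=\lfloor e^{\min\{p,\ln m\}}\rfloor\ge2$ coordinates, and keep the largest entry in absolute value from each. Jensen's inequality gives $\mu\ge c(m/(2j))^{1/p}\sqrt{\ln j}$, and $(2j)^{1/p}\le2e$. The last inequality follows from $\mu\ge\E\|g\|_\infty$ if $p\ge2$, and from $\mu\ge cm^{1/p}$ if $p<2$.

Second, let $K\subset B_2^d$ be symmetric, let $s\ge1$, and let $R$ be a Gaussian projection. By (b) and (c) with $m=k$ and $p=2$, with probability at least $1-e^{-s}$,
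\begin{equation}\label{eq:gordon}
\sup_{z\in K}\big|\,\|Rz\|-\|z\|\,\big|\le C\,\frac{\omega(K)+\sqrt s}{\sqrt k}.
\end{equation}

The next lemma is the basis of our upper bounds. It holds for any matrix $R$. It says that if $R$ does not shrink Euclidean distances by much, then it retains every Mahalanobis metric, in the form of an $\ell_p$ metric.

\begin{lemma}[Factorisation]\label{lem:factor}
Let $K\subset B_2^d$ be compact, convex and symmetric, with $\omega(K)\le\sqrt s$ for some $s\ge1$. Let $R\in\R^{k\times d}$, and put $r:=\max_{z\in K}(\|z\|-\|Rz\|)$. For every $M_0\in\R^{d\times d}$ with $\sigma_{\max}(M_0)\le1$, there is $M\in\R^{m\times k}$ with $\|M\|_{2\to p}\le1$ and
\begin{equation}
\sup_{z\in K}\big|\,\|MRz\|_p-\|M_0z\|\,\big|\le r+C\sqrt{\frac{s}{\min\{p,\ln m\}}}.
\end{equation}
\end{lemma}
The idea is to represent $\|M_0z\|$ through the $p$-th moment of $g^\top M_0z$. Such a functional cannot be recovered from $Rz$ exactly, but it can be recovered up to an error of about $\sqrt s$. The $p$-th moment is carried by values of order $\sqrt p$, so this error is harmless when $p\gg s$.

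\begin{IEEEproof}
Let $H:=\{y\in\R^d:\max_{z\in K}y^\top M_0z\le2\sqrt s\}$. By Lemma \ref{lem:std}(a) and Markov's inequality, $H$ has Gaussian measure at least $1/2$. Let $G$ be as in Lemma \ref{lem:std}(c), with rows $G_j^\top$. Let $t_j$ be the distance from $G_j$ to $H$, and $t:=(t_1,\dots,t_m)$. For every $z\in K$,
\begin{equation}
G_j^\top M_0z\le2\sqrt s+t_j\|z\|\le2\sqrt s+rt_j+t_j\|Rz\|.
\end{equation}
The minimax theorem for bilinear functions now gives
\begin{equation}
\min_{\|\theta\|\le t_j}\max_{z\in K}\big(G_j^\top M_0z-\theta^\top Rz\big)
=\max_{z\in K}\big(G_j^\top M_0z-t_j\|Rz\|\big)\le2\sqrt s+rt_j.
\end{equation}
Take a minimiser as the $j$-th row of $\Theta\in\R^{m\times k}$. Since $K$ is symmetric,
\begin{equation}
\sup_{z\in K}\|GM_0z-\Theta Rz\|_p\le2\sqrt s\,m^{1/p}+r\|t\|_p,\qquad\|\Theta\|_{2\to p}\le\|t\|_p.
\end{equation}
Set $M:=\Theta/\max\{\mu,\|t\|_p\}$ and $Z:=\sup_{z\in K}|\,\|GM_0z\|_p-\mu\|M_0z\|\,|$. Then $\|M\|_{2\to p}\le1$. As $r\ge0$ and $\|M_0z\|\le1$ on $K$, the triangle inequality yields
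\begin{equation}\label{eq:split}
\sup_{z\in K}\big|\,\|MRz\|_p-\|M_0z\|\,\big|\le r+\frac{2\sqrt s\,m^{1/p}+Z+(\|t\|_p-\mu)_+}{\mu}.
\end{equation}
By Lemma \ref{lem:std}(a,c), $\E Z\le Cb\sqrt s$. The $t_j$ are independent and $\|\cdot\|_p$ is $b$-Lipschitz, so Lemma \ref{lem:std}(b) gives
\begin{equation}
\E(\|t\|_p-\mu)_+\le\E(\|g\|_p-\mu)_+\le b.
\end{equation}
By \eqref{eq:mu}, the right side of \eqref{eq:split} has expectation at most $r+C\sqrt{s/\min\{p,\ln m\}}$. Some realisation of $G$ does at least this well.
\end{IEEEproof}

\begin{theorem}[Upper bound on the distortion]\label{th:upper}
Let $s\ge s(\X)$ and let $R$ be a Gaussian projection. With probability at least $1-2e^{-s}$, for all $m\ge k$ and all $p\in[1,\infty]$,
\begin{equation}
\delta_{m,p}(\X,R)\le C\sqrt{s/\Delta}.
\end{equation}
On the same event, distortion $C\sqrt{s/Q}$ is attained by matrices $M\in\mathcal M_{m,p}$.
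\end{theorem}
\begin{IEEEproof}
Let $K$ be the closed convex hull of $\X-\X$, so that $K\subset B_2^d$ and $\omega(K)\le\sqrt s$. On the event \eqref{eq:gordon}, Lemma \ref{lem:factor} applies with $r\le C\sqrt{s/k}$. This proves the second claim. Since $\Delta\le2\max\{Q,\ln k\}$, it remains to bound the distortion by $C\sqrt{s/\ln k}$. For this we may assume $s\le\ln k$.

By Lemma \ref{lem:std}(a), at most $\sqrt k$ balls of radius $\eta:=C\sqrt{s/\ln k}$ cover $K$. Let $P$ be the orthogonal projector onto the span of their centres, and let $B$ be the unit ball of that span. Then $\|z-Pz\|\le\eta$ on $K$, and $\omega(B)\le k^{1/4}$.

Apply \eqref{eq:gordon} to $\conv(K\cup B)$, whose width is at most $\sqrt s+k^{1/4}\le2k^{1/4}$. With probability at least $1-e^{-s}$, the map $R$ changes norms on this set, and hence also squared norms, by at most $Ck^{-1/4}$. For $y\in B$ and $z\in K$, we use the identity $y^\top z=\|\frac{y+z}2\|^2-\|\frac{y-z}2\|^2$ and maximise over $y$, to get
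\begin{equation}\label{eq:decode}
\sup_{z\in K}\|PR^\top Rz-Pz\|\le Ck^{-1/4}.
\end{equation}
Hence $K':=M_0PR^\top RK$ lies in $M_0(PK+Ck^{-1/4}B)$, and $\omega(K')\le\sqrt s+C$. By Lemma \ref{lem:std}(c) and \eqref{eq:mu}, some $G\in\R^{m\times d}$ satisfies
\begin{equation}
\sup_{y\in K'}\big|\,\|Gy\|_p/\mu-\|y\|\,\big|\le C\sqrt{s/\ln m}.
\end{equation}
By \eqref{eq:decode}, the matrix $M:=GM_0PR^\top/\mu$ has distortion at most $C\sqrt{s/\ln m}+Ck^{-1/4}+\eta$. As $m\ge k$, this is at most $C\sqrt{s/\ln k}$.
\end{IEEEproof}

Any confidence $1-\epsilon$ is obtained by choosing $s=s(\X)+\ln(2/\epsilon)$.

We turn to the lower bound. Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. For $S\subset[N]$, let $P_S$ be the orthogonal projector onto the span of $e_0$ and $\{e_i:i\in S\}$. We say that a seminorm $f$ \emph{fits $S$ at $i$} if $f(e_0)\le1.05$, $f(e_i)\le1.05$, and
\begin{equation}\label{eq:fit}
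\begin{cases}
f(e_i)\ge0.95\ \text{ and }\ f(e_0+e_i)\ge1.35&\text{if }i\in S,\\
f(e_i)\le0.55\ \text{ and }\ f(e_0+e_i)\le1.05&\text{if }i\notin S.
\end{cases}
\end{equation}
The seminorm $\|P_S\cdot\|$ fits $S$ at every index. For a large exponent, the obstacle is the shared direction $e_0$. A row of $MR$ can help make $e_0+e_i$ much longer than $e_i$ only by responding to $e_0$, and $f(e_0)$ limits the total response of all rows.

\begin{lemma}\label{lem:hard}
Let $N:=\lceil e^{C_0\Delta}\rceil$, where $C_0$ is a large enough absolute constant. Fix $R\in\R^{k\times(N+1)}$, and let $S$ be a uniformly random subset of $[N]$. With probability at least $0.99$, every seminorm $f=\|MR\cdot\|_p$ with $M\in\R^{m\times k}$ fails to fit $S$ at more than $N/10$ indices.
\end{lemma}
\begin{IEEEproof}
Suppose that $f$ fits $S$ on a set $J$ with $|J|\ge0.9N$. We show that $S$ is then close to a member of a small family that does not depend on $S$ or $M$. Let $E$ be the row space of $R$.

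\emph{Step 1: reducing the exponent.} There are $1\le q\le CQ$ and a matrix $V$ with rows in $E$, such that $\tilde f:=\|V\cdot\|_q$ satisfies $f\le\tilde f\le1.01f$. Indeed, if $Q<k$, take $V=MR$ and $q=\min\{p,101\ln m\}$. If $Q=k$, a net in the dual ball approximates the seminorm $\|M\cdot\|_p$ on $\R^k$, within a factor $1.004$, by the largest absolute value of at most $C^k$ linear functionals. Replacing this maximum by the $\ell_q$ norm, with $q$ a large multiple of $k$, costs another factor $1.004$.

On $J$, the seminorm $\tilde f$ thus satisfies the fitting conditions, with $1.05$ and $0.55$ replaced by $1.1$ and $0.6$.

\emph{Step 2: truncating the rows.} We choose vectors $z_i$ and a level $D(v)\ge0$ for each row $v$ of $V$, and put
\begin{equation}
\phi_i:=\sum_v\min\{|v^\top z_i|,D(v)\}^q,\qquad W:=\sum_vD(v)^q.
\end{equation}

If $q\ge10$, take $z_i=e_0+e_i$ and $D(v)=11|v_0|$. Then $W=(11\tilde f(e_0))^q\le12.1^q$. Whenever $|v_0+v_i|>D(v)$, we have $|v_i|>10|v_0|$, and so $|v_0+v_i|\le1.1|v_i|$. Therefore, for $i\in J\cap S$,
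\begin{equation}
\phi_i\ge\tilde f(e_0+e_i)^q-(1.1\tilde f(e_i))^q\ge1.35^q-1.21^q\ge1.1^q+1.
\end{equation}
For $i\in J\setminus S$, we have $\phi_i\le1.1^q$.

If $q<10$, take $z_i=e_i$ and $D(v)=\max_{i\in J}|v_i|$. Among the vectors $Re_i$ with $i\in J$, choose a basis of their span with maximal volume, indexed by $J_0$. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Since $v\in E$, it follows that $D(v)\le\sum_{j\in J_0}|v_j|$. Minkowski's inequality then gives $W\le(1.1k)^{10}$. For $i\in J$ we have $\phi_i=\tilde f(e_i)^q$, and $0.95^q-0.6^q\ge0.35\cdot0.95^9>0.2$.

In both cases $W\le e^{C_1\Delta}$ for an absolute constant $C_1$, and there is a number $\tau$ such that
\begin{equation}\label{eq:gap}
\phi_i\ge\tau+0.1\ \text{ on }J\cap S,\qquad\phi_i\le\tau-0.1\ \text{ on }J\setminus S.
\end{equation}

\emph{Step 3: sampling.} We use Maurey's sampling argument, as in the analysis of voting classifiers \cite{sfbl}. Pick a row $v$ with probability $D(v)^q/W$, and an independent $U$ uniform on $(0,1)$. Let $w:=v/(D(v)U^{1/q})\in E$; if $W=0$, take $w=0$. Then $\phi_i=W\Pr\{|w^\top z_i|\ge1\}$.

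Draw $t:=\lceil250e^{2C_1\Delta}\rceil$ independent copies $w_1,\dots,w_t$, and put
\begin{equation}
\hat\phi_i:=\frac Wt\sum_{j=1}^t\I{|w_j^\top z_i|\ge1},\qquad\hat S:=\{i\in[N]:\hat\phi_i>\tau\}.
\end{equation}
By Chebyshev's inequality, $\Pr\{|\hat\phi_i-\phi_i|\ge0.1\}\le25W^2/t\le0.1$. By \eqref{eq:gap}, some realisation of $\hat S$ differs from $S$ at no more than $N/10$ indices of $J$, and so at no more than $N/5$ indices in all.

\emph{Step 4: counting.} The set $\hat S$ is determined by the choice between the two systems $(z_i)$, an integer threshold in $\{0,\dots,t+1\}$, and $t$ sets of the kind in Lemma \ref{lem:std}(d). It therefore belongs to a fixed family of size at most $2(t+2)(eN/k)^{2kt}$. Since $k\le e^\Delta$ and $\Delta>1$, this size is at most $e^{0.08N}$ when $C_0$ is large. By Hoeffding's inequality, a uniformly random $S$ differs from a fixed set at no more than $N/5$ indices with probability at most $e^{-0.18N}$. The union bound gives a total probability of at most $e^{-N/10}\le0.01$.
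\end{IEEEproof}

\begin{theorem}[Lower bound on the distortion]\label{th:lower}
For all $s\ge2$, $m\ge k\ge2$ and $p\in[1,\infty]$, there is a set $\X$ of $2$-sparse vectors with $s(\X)\le s$, such that every matrix $R$ with $k$ rows satisfies
\begin{equation}
\delta_{m,p}(\X,R)\ge c\min\{1,\sqrt{s/\Delta}\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $N$ from Lemma \ref{lem:hard}, put $a:=\min\{1/4,c_0\sqrt{s/\Delta}\}$, and let
\begin{equation}\label{eq:X}
\X:=\{\alpha e_0+\beta e_i:\ i\in[N],\ |\beta|\le a,\ \alpha^2+\beta^2\le1/4\}.
\end{equation}
This set has diameter $1$, and $|g^\top(x-x')|\le|g_0|+2a\max_{i\in[N]}|g_i|$ for $x,x'\in\X$. Since $\E\max_ig_i^2\le C\ln N$, we get $\sqrt{s(\X)}\le1+Ca\sqrt\Delta$. As $s\ge2$, this is at most $\sqrt s$ for a small enough absolute constant $c_0$.

Every $P_S$ belongs to $\mathcal M$, and $\X$ contains $0$, $ae_0$, $ae_i$ and $a(e_0+e_i)$. If the distortion were below $a/20$, then by homogeneity every $S$ would be fitted at all indices by some $\|MR\cdot\|_p$. This contradicts Lemma \ref{lem:hard}.
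\end{IEEEproof}

\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} match up to absolute constants. In the lower bound, $R$ may depend on $\X$. A Gaussian projection is thus minimax optimal, in order, even among compressions designed with knowledge of the support.
\end{remark}

We next draw the consequences for learning. Following \cite{pk}, fix $\rho>0$ and $0<l<u$, and use the loss
\begin{equation}
\ell(x,1):=\min\{1,\rho(x-u)_+\},\qquad\ell(x,0):=\min\{1,\rho(l-x)_+\}.
\end{equation}
On a labelled pair $((x,y),(x',y'))$, the compressed metric incurs the loss $\ell(\|MR(x-x')\|_p^2,\I{y=y'})$. Its average over a training set $T$ of $n$ pairs is $\hat L^R_T(M)$. Its expectation over two independent draws from a distribution $\mathcal D$ on $\X\times\{0,1\}$ is $L^R_{\mathcal D}(M)$. The ambient errors $\hat L_T(M_0)$ and $L_{\mathcal D}(M_0)$ use $\|M_0(x-x')\|^2$ instead. The loss is constant for $x\ge u+1/\rho$, so as a function of the unsquared distance it is Lipschitz with constant
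\begin{equation}
\lambda:=2\sqrt{\rho(1+\rho u)}.
\end{equation}

\begin{theorem}[Excess error]\label{th:excess}
\begin{enumerate}
\item[(i)] On the event of Theorem \ref{th:upper}, for every $M_0\in\mathcal M$ there is $M\in\R^{m\times k}$ such that, for all $T$ and $\mathcal D$,
\begin{equation}
\max\big\{|\hat L^R_T(M)-\hat L_T(M_0)|,\ |L^R_{\mathcal D}(M)-L_{\mathcal D}(M_0)|\big\}\le C\lambda\sqrt{s/\Delta}.
\end{equation}
With $Q$ in place of $\Delta$, one can take $M\in\mathcal M_{m,p}$.
\item[(ii)] Let $s\ge2$ and $u\le c\min\{1,s/\Delta\}$. There is a support with $s(\X)\le s$ for which the following holds. For every distribution of $R$, there are a training set $T$ and $M_0\in\mathcal M$ with $\hat L_T(M_0)=0$, such that with probability at least $0.99$,
\begin{equation}
\inf_{M\in\R^{m\times k}}\hat L^R_T(M)\ge c\min\{1,\rho l\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
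Part (i) follows from Theorem \ref{th:upper} and the Lipschitz property.

For (ii), use the support \eqref{eq:X}. The assumption on $u$ ensures that $2\sqrt u\le a$. By averaging over $S$, we can fix one $S$ for which the conclusion of Lemma \ref{lem:hard} holds with probability at least $0.99$ over $R$. Give the origin label $0$. For each $i\in[N]$, pair the origin with four points:
\begin{itemize}
\item $\sqrt u\,e_0$ and $\sqrt u\,e_i$, with label $0$;
\item if $i\in S$, also $\sqrt l\,e_i$ and $\sqrt{l/2}\,(e_0+e_i)$, with label $1$;
\item if $i\notin S$, also $2\sqrt u\,e_i$ and $\sqrt u\,(e_0+e_i)$, with label $0$.
\end{itemize}
The matrix $M_0=P_S$ has zero loss on these $4N$ pairs. If a seminorm fails to fit $S$ at $i$, then one of the four squared distances is on the wrong side of its threshold by at least $0.08\,l$. This happens at more than $N/10$ indices, so $\hat L_T^R(M)\ge\frac1{40}\min\{1,0.08\rho l\}$.
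\end{IEEEproof}

Suppose that $u$ is small, and that $l$, $u$ and $1/\rho$ are comparable, so that the loss has a single scale. Then the two parts locate the same threshold. The excess error is small when $\Delta\gg s/u$, and it can be a constant when $\Delta\ll s/u$.

The matrix built in Lemma \ref{lem:factor} depends on the support. A learner does not need to construct it, because minimising the empirical error over $\mathcal M_{m,p}$ is enough.

\begin{theorem}[Generalisation error]\label{th:gen}
Let $s\ge s(\X)$ and $0<\epsilon<1$. Let $T$ consist of $n\ge2$ independent pairs from $\mathcal D^2$, and let $R$ be an independent Gaussian projection. With probability at least $1-e^{-s}-\epsilon$,
\begin{equation}
\sup_{M\in\mathcal M_{m,p}}|L^R_{\mathcal D}(M)-\hat L^R_T(M)|\le\gamma:=C\lambda\sqrt{\frac s{\min\{k,\ln n\}}}+n^{-1/4}+\sqrt{\frac{\ln(1/\epsilon)}{2n}},
\end{equation}
and every minimiser $\hat M$ of $\hat L^R_T$ over $\mathcal M_{m,p}$ satisfies
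\begin{equation}
L^R_{\mathcal D}(\hat M)\le\inf_{M_0\in\mathcal M}L_{\mathcal D}(M_0)+C\lambda\sqrt{s/Q}+2\gamma.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $K$ be the closed convex hull of $\X-\X$, and work on the event \eqref{eq:gordon}. By Lemma \ref{lem:std}(a), partition $K$ into at most $\sqrt n$ cells of diameter at most $C\sqrt{s/\ln n}$. If $z,z'$ share a cell, then applying \eqref{eq:gordon} to $(z-z')/2\in K$ gives
\begin{equation}
\|MR(z-z')\|_p\le\|R(z-z')\|\le C\sqrt{s/\min\{k,\ln n\}}=:\eta.
\end{equation}
The loss of each $M$ is therefore within $\lambda\eta$ of a $[0,1]$-valued function of the cell and of $\I{y=y'}$. These two variables together take at most $2\sqrt n$ values. By the Cauchy--Schwarz inequality, the total variation distance between their empirical and true laws has mean at most $n^{-1/4}$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{\ln(1/\epsilon)/(2n)}$ with probability at most $\epsilon$. This proves the first claim. For the second, compare $\hat M$ with the matrix that Lemma \ref{lem:factor} provides for $M_0$.
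\end{IEEEproof}

In particular, $k=p=\lceil\ln n\rceil$ and $m=n$ give a learner that uses logarithmically many measurements and asymptotically matches the best ambient Mahalanobis metric. The convergence is uniform over all supports of bounded stable dimension. Its rate in $n$ is slow, and we do not claim that this rate is optimal.

\section{Results for sparse data}\label{sec:sparse}
The support \eqref{eq:X} was built for the lower bound. We now show that the exponent plays the same role for the standard model of compressible data, the $\ell_1$ ball. We take $\X=\frac12B_1^d$, so that $\X-\X=B_1^d$ and $\diam(\X)=1$. Write $\Gamma:=\ln(d/k)$.

The Kashin--Garnaev--Gluskin theorem \cite{kashin,gg} (see \cite[Chapters 9--10]{fr}) concerns the radius $r_0(R):=\max\{\|z\|:z\in B_1^d\cap\ker R\}$, for $d\ge2k$. It states that $r_0(R)\ge c\min\{1,\sqrt{\Gamma/k}\}$ for every $R\in\R^{k\times d}$. A Gaussian projection satisfies $r_0(R)\le C\sqrt{\Gamma/k}$ with probability at least $1-2e^{-ck}$. The next theorem replaces $k$ by $Q$ in this rate, and keeps the same logarithm.

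\begin{theorem}[Distortion of the $\ell_1$ ball]\label{th:sparse}
Let $d\ge Ck$ and $3\le p\le\infty$. Every $R\in\R^{k\times d}$ satisfies
\begin{equation}\label{eq:sparse-lower}
\delta_{m,p}(\X,R)\ge c\min\{1,\sqrt{\Gamma/Q}\}.
\end{equation}
With probability at least $1-2e^{-ck}$, a Gaussian projection satisfies
\begin{equation}\label{eq:sparse-upper}
\delta_{m,p}(\X,R)\le C\sqrt{\Gamma/Q}+C\sqrt{\ln d/\ln m}.
\end{equation}
Hence \eqref{eq:sparse-lower} is sharp whenever $d\ge k^2$ or $m\ge d^{\min\{k,p\}}$.
\end{theorem}
For example, compressing by just a large constant factor already costs distortion $c/\sqrt p$, however many rows $M$ has.

\subsection{Proof of the upper bound}
Let $K_0:=B_1^d\cap\ker R$, and suppose that $r_0:=r_0(R)\le C\sqrt{\Gamma/k}$. We clip the coordinates of $g$ at level $\tau=\sqrt{2\Gamma}$ and use $\E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$. This gives
\begin{equation}
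\omega(K_0)\le\tau+r_0\sqrt{de^{-\tau^2/2}}=\sqrt{2\Gamma}+r_0\sqrt k\le C\sqrt\Gamma.
\end{equation}
Fix $M_0\in\mathcal M$. Define $G$, $t$ and $Z$ as in the proof of Lemma \ref{lem:factor} with $K=B_1^d$, but now let $H:=\{y:\max_{z\in K_0}y^\top M_0z\le2\omega(K_0)\}$. This set again has Gaussian measure at least $1/2$. By the Hahn--Banach theorem,
\begin{equation}
\min_{\theta\in\R^k}\max_{z\in B_1^d}|G_j^\top M_0z-\theta^\top Rz|=\max_{z\in K_0}G_j^\top M_0z\le2\omega(K_0)+r_0t_j.
\end{equation}
Let $\Theta$ have these minimisers as its rows. The distortion of $M:=\Theta/\mu$ is at most
\begin{equation}
\big(2\omega(K_0)m^{1/p}+r_0\|t\|_p+Z\big)/\mu.
\end{equation}
Here $\E\|t\|_p\le\mu$ and $\E Z\le Cb\,\omega(B_1^d)\le Cb\sqrt{\ln d}$. Taking expectations and using \eqref{eq:mu} proves \eqref{eq:sparse-upper}. \hfill$\blacksquare$

\subsection{Proof of the lower bound}
Taking $M_0=I_d$ and $z\in\ker R$ gives $\delta_{m,p}(\X,R)\ge r_0(R)\ge c\min\{1,\sqrt{\Gamma/k}\}$. Put $q:=\min\{p,\max\{3,\ln m\}\}$. Then $q\ge3$, $\min\{k,q\}\le5Q$, and $\|\cdot\|_p\le\|\cdot\|_q\le e\|\cdot\|_p$ on $\R^m$. It therefore suffices to prove the lower bound $c\min\{1,\sqrt{\Gamma/q}\}$ when $q\le k$.

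The plan is to compare vectors with $r$ and with $\kappa r$ nonzero entries of unit size, where $r$ is about $q/\Gamma$. The Euclidean norm grows by a factor $\sqrt\kappa$ between them. We show that a compressed norm which ignores a random half of the coordinates can only grow by $O(\kappa^{1/3})$.

We choose three absolute constants in turn: a large integer $\kappa$, a large $\Lambda_0$, and a large lower bound on $d/k$. Set
\begin{equation}
\Lambda:=\min\{\Gamma/2,\Lambda_0q\},\qquad h:=\lceil de^{-\Lambda}\rceil,\qquad r:=\lceil2q/\Lambda\rceil.
\end{equation}
The last two choices ensure that $\Lambda\ge\Lambda_0$ and
\begin{equation}\label{eq:params}
6e\kappa\le e^{\Lambda/2},\qquad 32k\ln(ed/k)\le\sqrt{dk}\le h\le d/3,\qquad r\le q\le k\le h,\qquad\kappa r\le d/3.
\end{equation}

\emph{Step 1: choosing the metric.} Let $E$ be the row space of $R$, and draw $S\subset[d]$ uniformly. We argue as for $\varepsilon$-nets \cite{hw}. By Hoeffding's inequality, a fixed set of size at least $h$ has fewer than $h/4$ elements outside $S$ with probability at most $e^{-h/8}\le(ed/k)^{-4k}$. By Lemma \ref{lem:std}(d), we can fix $S$ with $|S|\ge d/3$ such that this happens for none of the sets $\{i:|v_i|\ge1\}$, $v\in E$, of size at least $h$. Let $M_0$ be the coordinate projector onto $S$.

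For $v\in E$, let $H(v)\subset S$ index the $h$ largest values of $|v_i|$ on $S$, and let $\tau(v)$ be the smallest of these values. Applying the property of $S$ to $v/\tau(v)$, when $\tau(v)>0$, gives
\begin{equation}\label{eq:bulk}
\tau(v)^q\le\frac4h\sum_{i\notin S}|v_i|^q.
\end{equation}

\emph{Step 2: a moment inequality.} Let $I_j$ be a uniformly random $j$-element subset of $S$, and put $a_j(v):=(\E\|v_{I_j}\|_1^q)^{1/q}$. We claim that
\begin{equation}\label{eq:moment}
a_{\kappa r}(v)\le2e^3\kappa^{1/3}a_r(v)+\kappa r\,\tau(v).
\end{equation}
Write $H=H(v)$, $I=I_{\kappa r}$, $Y:=|I\cap H|$ and $\beta:=h/|S|\in[e^{-\Lambda},6e^{-\Lambda}]$. The coordinates in $I\setminus H$ contribute at most $\kappa r\tau(v)$, so it remains to bound the contribution of $I\cap H$.

Let $\alpha^q:=\E[\,\|v_{I_r}\|_1^q\mid I_r\subset H\,]$. Since $\Pr\{I_r\subset H\}=\binom hr/\binom{|S|}r\ge(\beta/e)^r$, we have
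\begin{equation}\label{eq:alpha}
\alpha^q\le(e/\beta)^ra_r(v)^q.
\end{equation}
Given $Y$, the set $I\cap H$ is a uniform $Y$-element subset of $H$. Split it at random into $\lceil Y/r\rceil$ parts of prescribed sizes at most $r$. Each part is a uniform subset of $H$ of its size, so Minkowski's inequality gives
\begin{equation}\label{eq:parts}
\E\|v_{I\cap H}\|_1^q\le\alpha^q\,\E\lceil Y/r\rceil^q.
\end{equation}
For every integer $j\ge0$, the union bound gives
\begin{equation}
\Pr\{Y>jr\}\le\binom{\kappa r}{jr+1}\beta^{jr+1}\le\kappa r\beta\,(e\kappa\beta)^{jr}\le\kappa r\beta\,e^{-jq},
\end{equation}
where we used $e\kappa\beta\le e^{-\Lambda/2}$ from \eqref{eq:params}, and $r\Lambda\ge2q$. Since $j+1\le2^j$ and $(2/e)^q\le1/2$,
\begin{equation}\label{eq:Y}
\E\lceil Y/r\rceil^q\le\sum_{j\ge0}(j+1)^q\Pr\{Y>jr\}\le2\kappa r\beta.
\end{equation}
We combine \eqref{eq:alpha}, \eqref{eq:parts} and \eqref{eq:Y}, and use $r\le q$ and $(r-1)\Lambda\le2q$, to obtain
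\begin{equation}
\E\|v_{I\cap H}\|_1^q\le2\kappa re^r\beta^{-(r-1)}a_r(v)^q\le2\kappa q\,e^{3q}a_r(v)^q.
\end{equation}
As $q\ge3$, taking $q$-th roots proves \eqref{eq:moment}.

\emph{Step 3: comparing the two scales.} Suppose that $\delta_{m,p}(\X,R)<\varepsilon:=c_1/\sqrt r$, where $c_1\le1/(2\sqrt\kappa)$. Then some $V=MR$ satisfies
\begin{equation}\label{eq:approx}
\|M_0z\|-\varepsilon\|z\|_1\le\|Vz\|_q\le e\,(\|M_0z\|+\varepsilon\|z\|_1)\qquad\text{for all }z\in\R^d.
\end{equation}
Let $A_j:=(\sum_va_j(v)^q)^{1/q}$, where the sum is over the rows of $V$. We apply \eqref{eq:approx} to three kinds of vectors.
\begin{itemize}
\item The indicator vector of $I_{\kappa r}$ gives $A_{\kappa r}\ge\sqrt{\kappa r}-\varepsilon\kappa r\ge\frac12\sqrt{\kappa r}$.
\item The quantity $\|v_{I_r}\|_1^q$ is at most the sum of $|v^\top z|^q$ over the $2^r$ sign vectors $z$ with support $I_r$. Hence $A_r\le2^{r/q}e(\sqrt r+\varepsilon r)\le4e\sqrt r$.
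\item The vectors $e_i$ with $i\notin S$, together with \eqref{eq:bulk}, give $(\sum_v\tau(v)^q)^{1/q}\le(4d/h)^{1/q}e\varepsilon\le2e^{\Lambda_0+1}\varepsilon$.
\end{itemize}
Taking the $\ell_q$ norm of \eqref{eq:moment} over the rows and dividing by $\sqrt r$, we find
\begin{equation}
\tfrac12\sqrt\kappa\le8e^4\kappa^{1/3}+2e^{\Lambda_0+1}\kappa c_1.
\end{equation}
This is false if $\kappa$ was chosen with $8e^4\kappa^{1/3}\le\frac14\sqrt\kappa$, and $c_1$ is a small enough absolute constant. Hence $\delta_{m,p}(\X,R)\ge c_1/\sqrt r$. Finally $r\le2+4q/\Gamma$, which gives \eqref{eq:sparse-lower}. \hfill$\blacksquare$

\section{Conclusions and Future Work}
We determined, up to absolute constants, the worst-case distortion with which Minkowski metrics on compressed data reproduce the Mahalanobis metrics of the original space. A number of measurements proportional to the stable dimension is enough, provided that the exponent and the logarithm of the output dimension grow in the same proportion. Otherwise exponentially many measurements are needed in the worst case. The same threshold governs the excess empirical error, and the same dependence on the exponent appears for the $\ell_1$ ball.

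The saving is in the number of measurements and not in the size of the model, since Theorem \ref{th:lower} forces $m$ to be exponential in $s/\varepsilon^2$ in the worst case. Our results are also theoretical: we have not addressed how to minimise the empirical error efficiently, and we report no experiments.

Two questions seem worth pursuing. One is to identify supports for which a moderate $m$ is enough. The other concerns mixed norms, such as an $\ell_2$ sum of $\ell_p$ blocks. These can place the shared direction of Lemma \ref{lem:hard} in a block of its own, so our lower bound does not cover them. We do not know whether they can turn the sum $p+\ln k$ into a product.

\end{document}
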